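\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ALG}{{\rm ALG}}
\newcommand{\OPT}{{\rm OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Order-Optimal Competitive Algorithms for Online DR-Submodular Problems with Convex Polynomial and Hyperbolic Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fractional online maximization of monotone DR-submodular utilities under nonlinear budgets. Each agent has $r$ budgets, and bounds $L\le U$ on the value of a unit of budget are known in advance. If every budget is given by a convex non-decreasing polynomial of degree at most $q$, we prove that the optimal competitive ratio is $\Theta(\ln(rU/L)+q^2)$. If every budget is a packing constraint over a hyperbolicity cone of degree at most $d$, such as the cone of $d\times d$ positive semidefinite matrices, it is $\Theta(\ln(rU/L)+\ln^2(2d))$. When the first term dominates, the ratio is $(1+o(1))\ln(rU/L)$, as it is for linear budgets. Our algorithm is deterministic, and the lower bounds hold for randomized algorithms. The budgets need not have monotone gradients: we replace that assumption by an averaged version, which we derive from Markov's inequality for polynomials.
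\end{abstract}

\section{Introduction}
The Adwords problem \cite{msvv}, online knapsack \cite{zcl} and online packing \cite{bn} all ask how to spend limited resources on requests that arrive one at a time. Primal-dual algorithms do so by charging a price that rises as the resources are used. We consider adversarial inputs, and say that an algorithm has competitive ratio $R\ge1$ if the offline optimum is always at most $R$ times its expected value.

Sadeghi, Eghbali and Fazel \cite{sef} showed that this approach does not need a concave objective. The Diminishing Returns (DR) property is enough. With one linear budget per agent they obtain the ratio $O(1+\ln(U/L))$, where $L$ and $U$ bound the value per unit of cost (they report the reciprocal of $R$). Their analysis uses the DR property twice: for the utilities, and for the penalty that enforces the budget. The second use ensures that the price of an item never falls after its arrival. The same monotonicity underlies the general theories of nonlinear costs and constraints in \cite{azar,ef,kms}.

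For nonlinear budgets this is a real restriction, and it already fails for convex cubic polynomials (Remark \ref{rem:fail}). We ask what a nonlinear budget costs when no such monotonicity is assumed. For two broad classes, the answer is an \emph{additive} term determined by the algebraic degree. Suppose that each agent has $r$ budgets and that the value bounds of Assumption 1 are known, and write $\ell=\ln(rU/L)$. Our contributions are the following.
\begin{itemize}
\item We introduce \emph{regularity}, an averaged substitute for the DR property of a penalty. We show that every convex non-decreasing polynomial budget and every hyperbolic budget can be approximated arbitrarily well by a regular one.
\item We design a penalty for regular budgets and bound the ratio of the resulting deterministic algorithm. For every $\epsilon\in(0,1]$ we obtain:
\begin{itemize}
\item for convex non-decreasing polynomials of degree at most $q$, the ratio $e^\epsilon(\sqrt\ell+50q/\sqrt\epsilon)^2$, and $(\sqrt\ell+10q)^2$ if they are homogeneous;
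\item for hyperbolicity cones of degree at most $d$, the ratio $e^\epsilon(\sqrt\ell+11\lceil\epsilon^{-1}\ln 2d\rceil)^2$. This covers second-order and semidefinite cones.
\end{itemize}
These bounds do not depend on the number of agents, the number of items or the dimension of the cones.
\item We prove lower bounds for randomized algorithms, with one agent and a linear utility. The optimal ratios are therefore $\Theta(\ell+q^2)$ and $\Theta(\ell+\ln^2 2d)$, and they equal $(1+o(1))\ell$ when the second term is $o(\ell)$.
\end{itemize}
As in \cite{sef}, decisions are fractional and we do not round them. We assume that the set of choices at each step is down-closed. The budgets are never violated.

\subsection{Notation}
We write $[m]=\{1,\dots,m\}$ and $u_+=\max\{u,0\}$. Inequalities between vectors are coordinatewise, and $\preceq$ is the semidefinite order on symmetric matrices. A set of non-negative vectors is down-closed if it contains $y$ whenever it contains some $x\ge y\ge0$. For a non-negative function $N$, $\nabla N^k$ is the gradient of its $k$-th power.

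\section{Diminishing Returns and regular budgets}
\begin{definition}
A continuously differentiable function $H$ on a box has the DR property, or is DR-submodular, if $x\le y$ implies $\nabla H(x)\ge\nabla H(y)$.
\end{definition}
Such a function is concave along non-negative directions, although it need not be concave \cite{bian}. Multilinear extensions of submodular set functions are examples.

\begin{definition}
A \emph{budget} on a finite set of variables $V$ is a non-decreasing, convex, positively homogeneous function $B:\R_+^V\to\R_+$. It imposes the constraint $B(x)\le1$.
\end{definition}

\subsection{Examples of nonlinear budgets}
\textbf{Polynomial budgets.} Let $f$ be a polynomial of degree at most $q$ that is convex and non-decreasing on $\R_+^V$, with $f(0)=0$. Its coefficients may have either sign. The constraint $f(x)\le1$ is imposed by the budget
\[
B(x)=\inf\{u>0: f(x/u)\le1\}.
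\]
If $f$ is homogeneous of degree $q$, then $B=f^{1/q}$.

\medskip\noindent
\textbf{Hyperbolic budgets.} A homogeneous polynomial $\Delta$ of degree $d$ is hyperbolic in direction $b$ if $\Delta(b)\ne0$ and, for every real vector $u$, all roots $\lambda_1(u)\ge\dots\ge\lambda_d(u)$ of $\lambda\mapsto\Delta(\lambda b-u)$ are real. Its hyperbolicity cone $\mathcal K=\{u:\lambda_d(u)\ge0\}$ is convex \cite{garding}. Give each variable $\nu\in V$ a cost $c_\nu\in\mathcal K$, and let $S(x)=\sum_\nu x_\nu c_\nu$. The constraint $b-S(x)\in\mathcal K$ is imposed by the budget
\[
B(x)=\lambda_1(S(x)).
\]
Linear budgets have $d=1$, and second-order cone budgets have $d=2$. Taking $\Delta=\det$ and $b=I$ gives the constraint $S(x)\preceq I$ on $d\times d$ matrices. According to a recent preprint \cite{lax}, some hyperbolicity cones have no semidefinite lift of any size. We do not use that result.

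\begin{remark}\label{rem:fail}
\textbf{Prices can fall.} Let $f(x)=\tr S(x)^3$, with three costs $uu^T$ for $u=(1,\epsilon)$, $(1,-\epsilon)$ and $(0,1)$. The third partial derivative of $f$ equals $3\epsilon^2(1+\epsilon^2)/16$ at $(\frac14,0,0)$, and equals $3\epsilon^4/4$ at $(\frac14,\frac14,0)$. The values of $f$ at these points tend to $1/64$ and $1/8$ as $\epsilon\to0$. So for any fixed $\phi$ with a continuous positive derivative on $(0,1)$, the penalty $-\phi(f)$ violates the DR property when $\epsilon$ is small.
\end{remark}

\subsection{Regular budgets}
The analysis does not need every price to rise. It only needs a bound on the total that a feasible solution would pay at the prices in force when its items arrive.

\begin{definition}\label{def:reg}
Let $w\ge1$. A budget $N$ is \emph{$w$-regular} if there is an exponent $p\in[1,w^2]$ such that $N^p$ is continuously differentiable and
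\begin{equation}\label{eq:reg}
\sum_{t=1}^m\ip{\nabla N^p(z_t)}{a_t}\le p\,(1+2w\sqrt\delta)^2
\end{equation}
for all $m\ge1$, $\delta\in(0,1]$, $0\le z_1\le\dots\le z_m$ and $a_1,\dots,a_m\ge0$ satisfying
\[
N(z_1)\ge1-\delta,\qquad N(z_m)\le1,\qquad N(a_1+\dots+a_m)\le1.
\]
\end{definition}
If $-N^p$ has the DR property, the left side of \eqref{eq:reg} is at most $\ip{\nabla N^p(z_m)}{\sum_ta_t}\le p$. Regularity allows an excess, which must be small when little budget is spent between $z_1$ and $z_m$. A $w$-regular budget is also $w'$-regular for every $w'\ge w$.

\begin{proposition}\label{prop:reg}
Let $B$ be a budget.
\begin{enumerate}
\item[(a)] If $B$ is given by a homogeneous polynomial of degree $q$, then $B$ is $q$-regular.
\item[(b)] If $B$ is hyperbolic of degree $d$, then for every integer $q\ge1$ the function $N(x)=\|\lambda(S(x))\|_q$ is a $q$-regular budget, and $B\le N\le d^{1/q}B$.
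\item[(c)] If $B$ is a polynomial budget given by $f$ of degree at most $q$, then for every integer $p\ge5q^2$ the function
\[
N(x)=\Big(p(p-1)\int_0^\infty\big(f(sx)-1\big)_+\,s^{-p-1}\,ds\Big)^{1/p}
\]
is a $2\sqrt p$-regular budget, and $B\le N\le(4q^2)^{1/p}B$.
\end{enumerate}
\end{proposition}
\begin{proof}
Parts (a) and (b) are proved in Appendix B, and part (c) in Appendix C.
\end{proof}

\section{Problem Statement}
There are $n$ agents and $m$ steps. Each variable belongs to one agent and arrives at one step. For $x\in\R_+^V$, let $x_t$ agree with $x$ on the variables of step $t$ and be zero elsewhere. The offline problem is
\begin{equation}\label{eq:main}
\begin{array}{ll}
\mbox{maximize}& H(x)=\sum_{i=1}^nH_i(x)\\
\mbox{subject to}& x_t\in F_t\quad\forall t\in[m]\\
& B_{ij}(x)\le1\quad\forall i\in[n],\ j\in[r].
\end{array}
\end{equation}
Each $F_t$ is a non-empty, compact, convex, down-closed set of vectors supported on the variables of step $t$. The utility $H_i$ and the budgets $B_{ij}$ depend only on the variables of agent $i$. Each $H_i$ is non-decreasing and DR-submodular on a box containing $F_1+\dots+F_m$, and $H_i(0)=0$.

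At step $t$ the algorithm learns $F_t$. It also learns the restrictions of the utilities and of the budget data (the polynomials, or the cost vectors) to the variables that have arrived. It must then fix $x_t$. The number $r$, the degree bound and any cones and directions $b$ are known in advance. We write $\OPT$ for the optimal value of \eqref{eq:main} and $\ALG$ for the value of the online solution.

The setting of \cite{sef} has one linear budget per agent and one variable per agent at each step. Taking $n=1$ instead gives a single utility and $r$ constraints that may couple all the variables.

\subsection{Penalized Problem}
We replace the budgets of agent $i$ by a concave, non-increasing, continuously differentiable penalty $G_i$ with $G_i(0)=0$. It depends only on that agent's variables. The penalized objective is
\[
P=\sum_{i=1}^nP_i,\qquad P_i=H_i+G_i,
\]
and $-\nabla G_i$ is the vector of prices.

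\section{Penalized algorithm and Competitive Ratio Analysis}
\subsection{Penalized Algorithm}
We use the simultaneous update of \cite{ef}, except that a stationary point is enough.

\begin{algorithm}[h]
\caption{Penalized Algorithm}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} the rule \eqref{eq:pen} for the penalties $G_i$
\STATE Set $z_0=0$
\FOR{$t=1$ \textbf{to} $m$}
\STATE Choose $\tilde x_t\in F_t$ such that $\ip{\nabla P(z_{t-1}+\tilde x_t)}{v-\tilde x_t}\le0$ for all $v\in F_t$
\STATE Output $\tilde x_t$ and set $z_t=z_{t-1}+\tilde x_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Any maximizer of $v\mapsto P(z_{t-1}+v)$ over $F_t$ is a valid choice, and this function involves only variables that have arrived. If each agent has one variable per step, the function is concave, so each step is a convex program.

\subsection{Competitive Ratio Analysis}
\textbf{Assumption 1:} Numbers $0<L_i\le U_i$ are known in advance such that:
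\begin{enumerate}
\item[(i)] $H_i(x)\le U_i$ whenever $x\in F_1+\dots+F_m$ and $\max_jB_{ij}(x)\le1$;
\item[(ii)] some optimal solution $y$ of \eqref{eq:main} has $H_i(y)\ge L_i\max_jB_{ij}(y)$ for all $i$.
\end{enumerate}
We set
\[
\theta=\max_iU_i/L_i,\qquad \ell=\ln(r\theta).
\]
For one linear budget per agent, the assumption holds if the marginal value per unit of cost lies in $[L_i,U_i]$ throughout the budget set. For $n=1$ and arbitrary budgets, it holds as soon as $L_1\le\OPT\le U_1$. In particular, marginal values are allowed to vanish.

The next lemma explains why the degree enters additively. The gradient of $N^k$ is concentrated on roughly the last $1/k$ of the spending, where the excess in \eqref{eq:reg} is small.

\begin{lemma}\label{lem:power}
Let $N$ be $w$-regular, let $k\ge2w^2$, and put $\gamma_k=(\sqrt k+3w)^2$. For all $0\le z_1\le\dots\le z_m$ and $a_1,\dots,a_m\ge0$,
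\[
\sum_{t=1}^m\ip{\nabla N^k(z_t)}{a_t}\le\gamma_k\,N(z_m)^{k-1}N(a_1+\dots+a_m).
\]
\end{lemma}
\begin{proof}
The proof is in Appendix D.
\end{proof}

For a linear budget, the same inequality holds with $k$ in place of $\gamma_k$. This suggests taking the power series of the usual exponential penalty and replacing $k!$ by a product of the $\gamma_k$. Suppose that we have $w$-regular budgets $N_{ij}$, which can be evaluated on the variables that have arrived, and a number $\beta\ge1$ with
\begin{equation}\label{eq:sur}
B_{ij}\le N_{ij}\le\beta B_{ij}.
\end{equation}
Define
\[
\Gamma=\big(\sqrt{\ell+\ln\beta}+9w\big)^2,\qquad k_0=\lceil2w^2\rceil,\qquad k_1=\big\lfloor(\sqrt\Gamma-3w)^2\big\rfloor,
\]
\begin{equation}\label{eq:pen}
\omega_k=\frac1{\beta r\Gamma^2}\prod_{l=k_0}^k\frac\Gamma{\gamma_l},\qquad
\phi(u)=\sum_{k=k_0}^{k_1}\omega_ku^k,\qquad
G_i=-L_i\sum_{j=1}^r\phi(N_{ij}).
\end{equation}

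\begin{theorem}\label{thm:gen}
Under Assumption 1 and \eqref{eq:sur}, Algorithm \ref{alg} with the penalties \eqref{eq:pen} satisfies every budget, and
\[
\OPT\le\beta\big(\sqrt{\ell+\ln\beta}+10w\big)^2\,\ALG.
\]
\end{theorem}
\begin{proof}
The proof is in Appendix E.
\end{proof}

\begin{theorem}\label{thm:poly}
Suppose that Assumption 1 holds and that all budgets are polynomial of degree at most $q$. For every $\epsilon\in(0,1]$, a deterministic online algorithm satisfies every budget and has
\[
\OPT\le e^\epsilon\big(\sqrt\ell+50q/\sqrt\epsilon\big)^2\,\ALG.
\]
If the polynomials are homogeneous, the factor can be replaced by $(\sqrt\ell+10q)^2$.
\end{theorem}
\begin{proof}
Use Proposition \ref{prop:reg}(c) with $p=\lceil5q^2/\epsilon\rceil\le6q^2/\epsilon$. Then $(4q^2)^{1/p}\le e^\epsilon$, so Theorem \ref{thm:gen} applies with $\beta=e^\epsilon$ and $10w=20\sqrt p\le49q/\sqrt\epsilon$. Finally, $\sqrt{\ell+\epsilon}\le\sqrt\ell+1$. For homogeneous polynomials, use part (a) with $\beta=1$ and $w=q$.
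\end{proof}

\begin{theorem}\label{thm:hyp}
Suppose that Assumption 1 holds and that all budgets are hyperbolic of degree at most $d$. For every $\epsilon\in(0,1]$, a deterministic online algorithm satisfies every budget and has
\[
\OPT\le e^\epsilon\big(\sqrt\ell+11\lceil\epsilon^{-1}\ln2d\rceil\big)^2\,\ALG.
\]
\end{theorem}
\begin{proof}
Use Proposition \ref{prop:reg}(b) with $q=\lceil\epsilon^{-1}\ln2d\rceil$, and Theorem \ref{thm:gen} with $\beta=e^\epsilon$ and $w=q$.
\end{proof}

\begin{remark}
Polynomial and hyperbolic budgets may be mixed in one instance, by using the largest $w$ and $\beta$ in Theorem \ref{thm:gen}. We have not optimized the constants. For one agent with one linear budget, the bound in \cite{sef} has smaller lower-order terms.
\end{remark}

\section{Lower Bounds}
Let $R_{\rm poly}(\theta,r,q)$ and $R_{\rm hyp}(\theta,r,d)$ be the infima of the competitive ratios in the settings of Theorems \ref{thm:poly} and \ref{thm:hyp}. The infima are over randomized online algorithms that never violate a budget, with no limit on computation.

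\begin{theorem}\label{thm:low}
For all $\theta\ge1$ and all positive integers $r,q,d$,
\[
R_{\rm poly}\ge\max\Big\{\ell-\ln(2+2\ell),\ \frac{q^2}{20}\Big\},\qquad
R_{\rm hyp}\ge\max\Big\{\ell-\ln(2+2\ell),\ \frac{\ln^2d}{\pi^2}\Big\}.
\]
These bounds hold against an oblivious adversary, with one agent, a linear utility and $F_t=[0,1]$.
\end{theorem}
\begin{proof}
The proof is in Appendix F. The instances for the degree terms use a number of items exponential in their matrix dimension.
\end{proof}

Since every competitive ratio is at least one, the upper and lower bounds match in order. Letting $\epsilon$ tend to zero slowly also gives the leading constant when $\ell$ dominates.

\begin{corollary}
Uniformly in all parameters,
\[
R_{\rm poly}=\Theta\big(\ln(r\theta)+q^2\big),\qquad R_{\rm hyp}=\Theta\big(\ln(r\theta)+\ln^22d\big).
\]
Each equals $(1+o(1))\ln(r\theta)$ when its second term is $o(\ln(r\theta))$.
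\end{corollary}

\section{Related Work}
\textbf{Linear budgets.} The optimal ratio for online knapsack with small items is $1+\ln(U/L)$ \cite{zcl}, and logarithmic ratios for packing linear programs are given in \cite{bn}. Our treatment of non-concave utilities follows \cite{sef}. For concave DR utilities without hard budgets, Patton \cite{patton} obtains a $1-1/e$ fraction of the optimum by averaging the utility over dilations. Proposition \ref{prop:reg}(c) also averages over dilations, for a different purpose.

\medskip\noindent
\textbf{Nonlinear costs and constraints.} The results of \cite{azar,ef} assume monotone gradients, and \cite{ns} removes that assumption for sums of $\ell_q$ norms. The closest work to ours is by Kesselheim, Molinaro and Singla \cite{kms}. They treat online packing with a linear objective and a norm constraint, provided that the norm is approximated by one whose $p$-th power is supermodular. Using high powers of the norm as a potential is their idea, and their ratio also combines $p$ and a logarithmic range term without multiplying them. We need no supermodular approximation. The minimax approach of \cite{kmps} reduces online covering and load balancing to martingale inequalities, and verifies these for several families of norms, including symmetric ones.

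\medskip\noindent
\textbf{Online problems over matrix cones.} Eghbali, Saunderson and Fazel \cite{esf} maximize a trace function under a scalar budget, and use L\"owner's theorem to build surrogates with a matrix DR property. Online semidefinite programs of covering type appear in \cite{ekn,ntu}. In our problem the matrix inequality is a hard packing constraint.

\medskip\noindent
\textbf{Tools.} Bounding an auxiliary univariate polynomial by Markov's inequality is a standard method in complexity theory \cite{nisan}. Our matrix lower bound adapts the triangular truncation of the Hilbert matrix \cite{kp}, which gives the extremal examples for matrix martingale inequalities in \cite{nptv,jx}. The other lower bound joins the constructions of \cite{zcl} and \cite{anr}.

\section{Conclusion}
We determined, up to constant factors, the competitive ratio of fractional online DR-submodular maximization with known value bounds, under convex non-decreasing polynomial budgets and under hyperbolic budgets. The penalty does not need the DR property, and the degree of the budget contributes only an additive term. We have not determined the leading constant when that term is comparable to $\ln(r\theta)$ or larger, and we have not treated indivisible items.

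\appendix
\section*{Appendices}
\section{Motivating Applications}
In each example, the utility may be the multilinear extension of a monotone submodular function, and Assumption 1 is in force.

\medskip\noindent
\textbf{Risk-adjusted budgets.} Suppose that item $\nu$ has a random cost with mean $\mu_\nu$, and that the covariances are $\Sigma_{\nu\nu'}=\ip{g_\nu}{g_{\nu'}}$. The constraint $\mu^Tx+\kappa\sqrt{x^T\Sigma x}\le1$ bounds the mean cost plus $\kappa$ standard deviations. If $\mu_\nu\ge\kappa\|g_\nu\|_2$ for all $\nu$, it is a hyperbolic budget with $\Delta(u_0,u)=u_0^2-\|u\|_2^2$, $b=(1,0)$ and $c_\nu=(\mu_\nu,\kappa g_\nu)$. With $r$ such constraints the ratio is $(1+o(1))\ln(r\theta)$ as $r\theta\to\infty$, whatever the signs of the correlations.

\medskip\noindent
\textbf{Spectral limits.} Suppose that serving request $\nu$ adds $x_\nu u_\nu u_\nu^T$ to a $d\times d$ covariance matrix, which must stay below a given positive definite matrix. After a change of basis this is the budget $S(x)\preceq I$, and the ratio is $O(\ln\theta+\ln^22d)$. The same holds for selecting edges online while keeping their Laplacian below that of a fixed connected graph on $d$ vertices.

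\section{Proof of Proposition \ref{prop:reg}(a) and (b)}
Markov's inequality \cite{be} states that a real polynomial $g$ of degree at most $q$ satisfies
\[
\max_{[0,1]}|g'|\le2q^2\max_{[0,1]}|g|.
\]

\begin{lemma}\label{lem:markov}
Let $Q$ be a real polynomial of degree at most $q$ with $Q(0)=0$. If $0\le Q(\tau)\le c_1\tau+c_0$ on $[0,1]$, where $c_0,c_1>0$, then $Q'(0)\le(\sqrt{c_1}+2q\sqrt{c_0})^2$.
\end{lemma}
\begin{proof}
By scaling, assume $c_1=1$. The polynomial $g(\tau)=Q(\tau)/\tau$ satisfies $0\le g(\tau)\le1+c_0/\tau$ on $(0,1]$. Let $D=g(\tau^*)$ be its maximum on $[0,1]$. Markov's inequality applied to $g-D/2$ gives $|g'|\le q^2D$ on $[0,1]$. For $s\in(0,1]$, the point $\max\{\tau^*,s\}$ is within distance $s$ of $\tau^*$, so
\[
D(1-q^2s)\le g(\max\{\tau^*,s\})\le1+c_0/s.
\]
Put $v=q\sqrt{c_0}$ and choose $s$ so that $q^2s=v/(1+2v)$. Then
\[
Q'(0)=g(0)\le D\le\frac{(1+v+2v^2)(1+2v)}{1+v}\le(1+2v)^2.\qedhere
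\]
\end{proof}

Now let $f$ be a polynomial of degree at most $q$ that is non-decreasing on $\R_+^V$. Fix $0\le z_1\le\dots\le z_m$ and $a_1,\dots,a_m\ge0$. Put $A_t=a_1+\dots+a_t$, with $A_0=0$, and $y_\tau=(1-\tau)z_m+\tau A_m$. For $s>0$ define
\[
Q_{s,t}(\tau)=f\big(s[(1-\tau)z_t+\tau A_t]\big)-f\big(s[(1-\tau)z_t+\tau A_{t-1}]\big).
\]
This is a polynomial in $\tau$ of degree at most $q$. It is non-negative on $[0,1]$, and
\begin{equation}\label{eq:deriv}
Q_{s,t}(0)=0,\qquad Q_{s,t}'(0)=s\ip{\nabla f(sz_t)}{a_t}.
\end{equation}
For $\tau\in[0,1]$, replacing $z_t$ by $z_{t-1}$ in the subtracted term can only increase $Q_{s,t}(\tau)$. Doing so for all $t>t_0$ gives a telescoping sum, and hence
\begin{equation}\label{eq:tele}
\sum_{t=t_0}^mQ_{s,t}(\tau)\le f(sy_\tau)-f\big((1-\tau)sz_{t_0}\big).
\end{equation}

\noindent\textbf{Part (a).} Take $N=B$ and $p=q$, so that $N^p=f$. Let $z_t$, $a_t$ and $\delta$ be as in Definition \ref{def:reg}, and put $Q=\sum_tQ_{1,t}$. Convexity gives $f(y_\tau)\le1$. By \eqref{eq:tele} and homogeneity,
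\[
0\le Q(\tau)\le1-\big((1-\tau)(1-\delta)\big)^q\le q\tau+q\delta.
\]
Lemma \ref{lem:markov} and \eqref{eq:deriv} now give $\sum_t\ip{\nabla f(z_t)}{a_t}\le q(1+2q\sqrt\delta)^2$, which is \eqref{eq:reg} with $w=q$.

\medskip\noindent\textbf{Part (b).} We use the following theorem of Bauschke, G\"uler, Lewis and Sendov \cite{bgls}: if $\psi:\R^d\to\R$ is convex and invariant under permutations, then $u\mapsto\psi(\lambda(u))$ is convex.

It follows that $\Lambda(u)=\|\lambda(u)_+\|_q$ is convex. It is also positively homogeneous, and therefore subadditive. For $c\in\mathcal K$ we have $\Lambda(-c)=0$, so $\Lambda(u)\le\Lambda(u+c)$. Since $S(x)\in\mathcal K$ for $x\ge0$, we have $N=\Lambda\circ S$ on $\R_+^V$. Thus $N$ is a budget.

Up to sign, the $k$-th elementary symmetric function of $\lambda(u)$ is the coefficient of $\lambda^{d-k}$ in $\Delta(\lambda b-u)/\Delta(b)$. This is a homogeneous polynomial of degree $k$ in $u$. By Newton's identities, $N^q=\sum_k\lambda_k(S(x))^q$ is a homogeneous polynomial of degree $q$ in $x$, so part (a) applies to $N$. The bounds $B\le N\le d^{1/q}B$ are the usual comparison of the $\ell_\infty$ and $\ell_q$ norms on $\R^d$. \qed

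\section{Proof of Proposition \ref{prop:reg}(c)}
Write $d\mu(s)=p(p-1)s^{-p-1}ds$ and $M(x)=N(x)^p=\int(f(sx)-1)_+\,d\mu(s)$.

\medskip\noindent\textbf{$N$ is a budget.} The integrand vanishes for small $s$, locally uniformly in $x$, and it is $O(s^q)$ for large $s$. So $M$ is finite. It is convex, non-decreasing and homogeneous of degree $p$. Hence $N$ is the gauge of the convex set $\{M\le1\}$, and it is a budget.

Since $f$ is convex and $f(0)=0$, the equation $f(sx)=1$ has at most one solution $s$. By dominated convergence, $M$ is continuously differentiable, with
\begin{equation}\label{eq:gradM}
\nabla M(x)=\int_{\{s:f(sx)>1\}}s\,\nabla f(sx)\,d\mu(s).
\end{equation}

\noindent\textbf{Comparison with $B$.} If $B(x)=0$, then $M(x)=0$. Otherwise scale $x$ so that $B(x)=1$, and put $\varphi(s)=f(sx)$. Then $\varphi(1)=1$. We use the Beta integral
\[
\int_1^\infty(s-1)^js^{-p-1}\,ds=\frac{j!}{p(p-1)\cdots(p-j)}\qquad(1\le j<p).
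\]
Convexity gives $\varphi(s)\ge s$ for $s\ge1$, so $M(x)\ge1$. Since $0\le\varphi\le1$ on $[0,1]$, repeated use of Markov's inequality gives $|\varphi^{(j)}(1)|\le(2q^2)^j$. Expanding $\varphi$ at $1$ and using $p-q\ge4q^2$, we get
\[
M(x)\le\sum_{j=1}^q\frac{(2q^2)^j}{(p-q)^{j-1}}\le4q^2.
\]

\noindent\textbf{Regularity.} Let $z_t$, $a_t$ and $\delta$ be as in Definition \ref{def:reg}, and put $\eta=\min\{1,p\delta\}$. Then
\[
1-\eta\le M(z_1)\le M(z_m)\le1.
\]
Let $\psi_t(s)=(f(sz_t)-1)_+$ and $T(s)=\{t:\psi_t(s)>0\}$. The set $T(s)$ is a final segment of $[m]$, and it is empty for small $s$. With the notation of Appendix B, define
\[
Q(\tau)=\int\sum_{t\in T(s)}Q_{s,t}(\tau)\,d\mu(s).
\]
Because $T(s)$ does not depend on $\tau$, $Q$ is a polynomial of degree at most $q$. It is non-negative on $[0,1]$ and $Q(0)=0$. By \eqref{eq:deriv} and \eqref{eq:gradM},
\[
Q'(0)=\sum_t\ip{\nabla M(z_t)}{a_t}.
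\]

Let $s_1=1/B(z_1)\in(0,\infty]$. The scales with $T(s)\ne\emptyset$ form two sets:
\[
I_1=(s_1,\infty),\qquad I_2=\{s\le s_1:\psi_m(s)>0\}.
\]
Let $t(s)=\min T(s)$, which equals $1$ on $I_1$. By \eqref{eq:tele}, for $\tau\in[0,1]$,
\begin{equation}\label{eq:three}
Q(\tau)\le\int_{I_1\cup I_2}\!\!\big[f(sy_\tau)-1\big]d\mu
+\int_{I_1}\!\big[1-f((1-\tau)sz_1)\big]d\mu
+\int_{I_2}\!\big[1-f((1-\tau)sz_{t(s)})\big]d\mu.
\end{equation}

The first integral is at most $M(y_\tau)\le1$.

For the second, convexity gives $f((1-\tau)sz_1)\ge f(sz_1)-\tau\ip{\nabla f(sz_1)}{sz_1}$. By \eqref{eq:gradM} and Euler's identity $\ip{\nabla M(z_1)}{z_1}=pM(z_1)$, this integral is at most
\[
-M(z_1)+p\tau M(z_1)\le-1+\eta+p\tau.
\]

For the third, put $h=\sqrt\eta/p$. Given $s\in I_2$, choose $\zeta$ on the segment from $0$ to $sz_{t(s)}$ with $f(\zeta)=1$. Monotonicity, convexity along the ray through $\zeta$, and $\zeta\le sz_m$ give
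\[
1-f((1-\tau)sz_{t(s)})\le1-f((1-\tau)\zeta)\le\frac\tau h\big(f((1+h)\zeta)-1\big)\le\frac\tau h\,\psi_m((1+h)s).
\]
We change variables and use $(1+h)^p\le e$. Since $\psi_m\ge\psi_1$ and $\int(\psi_m-\psi_1)\,d\mu\le\eta$, the third integral is at most
\[
\frac{e\tau}h\int_0^{(1+h)s_1}\psi_m\,d\mu\le\frac{e\tau}h\Big(\eta+\int_0^{(1+h)s_1}\psi_1\,d\mu\Big).
\]
If $s_1=\infty$, then $\psi_1=0$. Otherwise $\psi_1$ vanishes up to $s_1$, and $\psi_1(s)/(s-s_1)$ is non-decreasing for $s>s_1$ by convexity. So the fraction of $\int\psi_1\,d\mu\le1$ that comes from $[s_1,(1+h)s_1]$ is at most the corresponding fraction for the function $(s-s_1)_+$. That fraction is
\[
p(p-1)\int_1^{1+h}(s-1)s^{-p-1}\,ds\le\frac{p^2h^2}2=\frac\eta2.
\]
In both cases, the third integral in \eqref{eq:three} is at most $\frac{3e}2p\tau\sqrt\eta\le5p\tau\sqrt\eta$.

Adding the three bounds gives $Q(\tau)\le p(1+5\sqrt{p\delta})\tau+p\delta$. By Lemma \ref{lem:markov} and $2q\le\sqrt p$,
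\[
Q'(0)\le p\Big(1+\tfrac52\sqrt{p\delta}+2q\sqrt\delta\Big)^2\le p\big(1+4\sqrt{p\delta}\big)^2.
\]
This is \eqref{eq:reg} with $w=2\sqrt p$. \qed

\section{Proof of Lemma \ref{lem:power}}
It suffices to bound the left side by $\gamma_k$ when $N(z_m)\le1$ and $N(\sum_ta_t)\le1$. The general case follows by dividing the $z_t$ by any number above $N(z_m)$, dividing the $a_t$ by any number above $N(\sum_ta_t)$, and taking limits.

Let $p$ be the exponent in Definition \ref{def:reg}. Then $k\ge2p$, so $N^k$ is continuously differentiable and $\nabla N^k=\frac kpN^{k-p}\nabla N^p$. Let $\xi\in[0,1]$ be random with $\Pr[\xi\le u]=u^{k-p}$. Then
\[
\sum_t\ip{\nabla N^k(z_t)}{a_t}=\frac kp\,\E\sum_{t:N(z_t)\ge\xi}\ip{\nabla N^p(z_t)}{a_t}.
\]
The inner sum is over a final segment of $[m]$. If that segment is non-empty, \eqref{eq:reg} applies to it with $\delta=1-\xi$. The function $(1+2w\sqrt\delta)^2$ is concave and increasing in $\delta$, and $\E\delta=1/(k-p+1)\le2/k$. By Jensen's inequality, the right side is at most
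\[
k\big(1+2w\sqrt{2/k}\big)^2=(\sqrt k+2\sqrt2\,w)^2\le\gamma_k.
\]
This proves the lemma. \qed

\section{Proof of Theorem \ref{thm:gen}}
\textbf{The penalty satisfies $\phi(1)>\theta$.} Put $a=3w$, $\ell'=\ell+\ln\beta$, $g=\sqrt\Gamma=\sqrt{\ell'}+3a$ and $D=(g-a)^2$. Note that $k_0\le3w^2<D$. The function
\[
\chi(l)=2\ln\frac g{\sqrt l+a}
\]
is non-negative and decreasing on $[0,D]$, and $\chi(l)=\ln(\Gamma/\gamma_l)$. Exchanging the order of integration,
\[
\int_0^D\chi(l)\,dl=\int_a^g\frac{2(v-a)^2}v\,dv=(g-a)(g-3a)+2a^2\ln\frac ga\ge\ell'+18w^2\ln\frac ga.
\]
Therefore
\[
\sum_{l=k_0}^{k_1}\chi(l)\ge\int_0^D\chi(l)\,dl-k_0\chi(0)\ge\ell'+12w^2\ln\frac ga>\ell'+4\ln g.
\]
The last step uses $\ln(g/a)>1$ and $12w^2-4\ge8w^2>4\ln a$. Since $g^4=\Gamma^2$, we obtain $\phi(1)\ge\omega_{k_1}>e^{\ell'}/(\beta r)=\theta$.

\medskip\noindent\textbf{Feasibility.} Fix $i$ and $t$. Setting agent $i$'s coordinates of $\tilde x_t$ to zero gives a point of $F_t$. Using this point as $v$ in Algorithm \ref{alg} shows that $\ip{\nabla P_i(z_t)}{\tilde x_t}\ge0$.

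The function $\tau\mapsto P_i(z_{t-1}+\tau\tilde x_t)$ is concave on $[0,1]$, because $H_i$ has the DR property and $G_i$ is concave. Its derivative at $1$ is non-negative, so it is non-decreasing. Concavity also gives
\begin{equation}\label{eq:step}
\ip{\nabla P_i(z_t)}{\tilde x_t}\le P_i(z_t)-P_i(z_{t-1}).
\end{equation}
Hence $P_i\ge0$ on the whole polygonal path through $z_0,\dots,z_m$.

Suppose that $\max_jN_{ij}(z)=1$ at some point $z$ of this path. Then \eqref{eq:sur} and Assumption 1(i) give
\[
P_i(z)\le U_i-L_i\phi(1)<0,
\]
a contradiction. By continuity, $B_{ij}(z_m)\le N_{ij}(z_m)<1$ for all $i$ and $j$.

\medskip\noindent\textbf{The price of the optimal solution.} Let $y$ be as in Assumption 1(ii), and put $\rho_i=\max_jB_{ij}(y)\le1$. We have $\omega_{k_0}\gamma_{k_0}=1/(\beta r\Gamma)$, and $\omega_k\gamma_k=\Gamma\omega_{k-1}$ for $k>k_0$. So for $u\in[0,1]$,
\[
\sum_{k=k_0}^{k_1}\omega_k\gamma_ku^{k-1}\le\frac1{\beta r\Gamma}+\Gamma\phi(u).
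\]
Apply Lemma \ref{lem:power} with $a_t=y_t$ to each term of $G_i$. Since $N_{ij}(y)\le\beta\rho_i$ and $L_i\rho_i\le H_i(y)$,
\begin{equation}\label{eq:price}
-\sum_t\ip{\nabla G_i(z_t)}{y_t}\le L_i\beta\rho_i\sum_{j=1}^r\Big(\frac1{\beta r\Gamma}+\Gamma\phi(N_{ij}(z_m))\Big)\le\frac{H_i(y)}\Gamma-\beta\Gamma G_i(z_m).
\end{equation}

\noindent\textbf{The ratio.} Let $y\vee z_m$ be the coordinatewise maximum. Monotonicity and the DR property give
\[
\OPT\le H(y\vee z_m)\le H(z_m)+\ip{\nabla H(z_m)}y\le\ALG+\sum_t\ip{\nabla H(z_t)}{y_t}.
\]
Put $\Phi=-\sum_iG_i(z_m)$. Since $P(z_m)\ge0$, we have $\Phi\le\ALG$. The choice of $\tilde x_t$ and \eqref{eq:step} give
\[
\sum_t\ip{\nabla P(z_t)}{y_t}\le\sum_t\ip{\nabla P(z_t)}{\tilde x_t}\le P(z_m)=\ALG-\Phi.
\]
Now write $\nabla H=\nabla P-\sum_i\nabla G_i$ and use \eqref{eq:price}:
\[
\OPT\le2\,\ALG+(\beta\Gamma-1)\Phi+\frac\OPT\Gamma\le(\beta\Gamma+1)\ALG+\frac\OPT\Gamma.
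\]
As $\Gamma\ge81$ and $\beta\ge1$, it follows that
\[
\OPT\le\beta\,\frac{\Gamma(\Gamma+1)}{\Gamma-1}\,\ALG\le\beta(\Gamma+3)\,\ALG\le\beta\big(\sqrt{\ell'}+10w\big)^2\ALG.
\]
This proves the theorem. \qed

\section{Proof of Theorem \ref{thm:low}}
We give distributions over instances, with fixed $L_1$ and $U_1$, on which every feasible deterministic algorithm has $\E[\ALG]\le1$. By averaging, the ratio of every randomized algorithm is then at least $\E[\OPT]$. Items arrive one at a time, and any fraction of an item may be taken.

\medskip\noindent\textbf{The term $\ell$.} We use linear budgets, which belong to both classes. Let $s=\lceil r/2\rceil$ and $h=\sum_{j=1}^s1/j$. There are $s$ \emph{machine} budgets and one \emph{round} budget for each $j=2,\dots,s$. This makes at most $r$ budgets, and any others are zero.

If $\theta>h$, fix an integer $T\ge1$, and put $v_t=(\theta/h)^{t/T}$ for $0\le t\le T$ and $L_1=1$. Otherwise put $T=0$, $v_0=1$ and $L_1=h$. In both cases $U_1=\theta L_1$. The input has stages $0,\dots,T$.
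\begin{itemize}
\item Stage $t<T$ has one item, of value $v_t$ and with cost $1$ in every machine and round budget.
\item Stage $T$ has rounds $j=s,s-1,\dots,1$. In round $j$ there are $j$ live machines and one item for each. The item has value $v_T/j$. It costs $1$ in its machine's budget and, if $j\ge2$, in the budget of round $j$. After the round, a uniformly random live machine is removed.
\end{itemize}
The input stops at an independent random stage, chosen so that stage $t$ is reached with probability $1/v_t$.

If the last stage is $t<T$, then $\OPT=v_t$. If stage $T$ is reached, taking the item of the removed machine in every round gives $v_Th$. This is optimal, because a total amount $x$ of the earlier items leaves room for at most $1-x$ in each round. Hence $L_1\le\OPT\le U_1$ always, and Assumption 1 holds.

Run a deterministic algorithm on the input without stopping. Let $x_t$ be the amount it takes in stage $t<T$, and let $X_j$ be the total amount it takes in round $j$. Its expected value on the stopped input is
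\[
\sum_{t<T}x_t+\E\sum_{j=1}^s\frac{X_j}j.
\]
In round $j$, the machine that will be removed last is uniform among the $j$ live ones. So this expression is the expected load of that machine, and it is at most $1$.

On the other hand, $\E[\OPT]=\sum_{t<T}(1-v_t/v_{t+1})+h$. Letting $T\to\infty$ when $\theta>h$, we obtain the lower bound $(\ln(\theta/h))_++h$. Since $\ln(r/2)\le h\le1+\ell$, this is at least $\ell-\ln(2+2\ell)$.

\medskip\noindent\textbf{The term $\ln^2d$.} We use the single budget $S(x)\preceq I$. For $t\in[d]$, define $g_t\in\R^d$ by
\[
g_{t,j}=\frac1{\pi(t-j+1/2)}.
\]
The numbers $1/(\pi(k+1/2))$, $k\in\mathbb Z$, are the Fourier coefficients of $\vartheta\mapsto\mathrm ie^{-\mathrm i\vartheta/2}$ on $[0,2\pi]$, a function of modulus one. So $(g_{t,j})$ is a submatrix of a unitary convolution operator, and $\sum_tg_tg_t^T\preceq I$.

Put $v_t=\frac1d\big(\sum_{j\le t}g_{t,j}\big)^2$. We have $\sum_{k=0}^{t-1}1/(k+1/2)\ge1+\ln t$ and $d!\ge(d/e)^d$. By Jensen's inequality,
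\begin{equation}\label{eq:val}
\sum_{t=1}^dv_t\ge\frac1{\pi^2}\Big(\frac1d\sum_{t=1}^d(1+\ln t)\Big)^2\ge\frac{\ln^2d}{\pi^2}.
\end{equation}

Draw $\sigma\in\{\pm1\}^d$ uniformly, and let $D_\sigma$ be the diagonal matrix with diagonal $\sigma$. In round $t=1,\dots,d$, one item arrives for every sign vector $\sigma'$ that agrees with $\sigma$ in its first $t$ entries. These items arrive in lexicographic order. The item for $\sigma'$ has value $v_t$ and cost $D_{\sigma'}g_tg_t^TD_{\sigma'}$.

Taking the item with $\sigma'=\sigma$ in every round is feasible, so $\OPT\ge\sum_tv_t$. Conjugation by $D_\sigma$ shows that $\OPT$ does not depend on $\sigma$. We may therefore set $L_1=\OPT$ and $U_1=\theta L_1$.

Let $u=\sigma/\sqrt d$. The items and the decisions of round $t$ depend only on $\sigma_1,\dots,\sigma_t$, and the remaining signs have conditional mean zero. For every item of that round, Jensen's inequality gives
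\[
\E\big[(u^TD_{\sigma'}g_t)^2\mid\sigma_1,\dots,\sigma_t\big]\ge\frac1d\Big(\sum_{j\le t}g_{t,j}\Big)^2=v_t.
\]
Multiply by the amount of the item that the algorithm takes, and sum over all items. If $x$ is the algorithm's output, this yields
\[
\E[\ALG]\le\E[u^TS(x)u]\le1.
\]
Together with \eqref{eq:val}, it proves $R_{\rm hyp}\ge\pi^{-2}\ln^2d$.

\medskip\noindent\textbf{The term $q^2$.} Use the same items with $d=8^q$ and the constraint $\tr S(x)^q\le1$. This is a polynomial budget of degree $q$, by Appendix B. It implies $S(x)\preceq I$, so again $\E[\ALG]\le1$. The optimum still does not depend on $\sigma$, and we choose $L_1$ and $U_1$ from it as before. One eighth of the previous offline solution is feasible. By \eqref{eq:val},
\[
\OPT\ge\frac{q^2\ln^28}{8\pi^2}>\frac{q^2}{20}.
\]
This completes the proof. \qed

\end{document}
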